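# Policy Gradient Methods for the Noisy Linear Quadratic Regulator Converge at a Rate Independent of the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a longer horizon makes the noisy linear quadratic regulator (LQR) harder to learn by policy gradient, and show that it does not. From any uniformly stabilizing initial policy, plain gradient descent on all $T$ feedback gains converges linearly at every stage. The step size and the rate depend polynomially on the model parameters and do not depend on $T$. When the parameters are unknown and only stage costs are observed, $\widetilde O(\epsilon^{-1}\log T)$ trajectories suffice. Projection changes the answer, even when the constraint set is convex and contains the optimal policy. Stagewise constraints can force order $T$ iterations, which is sharp for uniformly stabilizing constraint sets, and constraints that couple the stages can prevent convergence to the optimum. The main tool is a bound on the cost that a gradient step transports from one part of the time axis to another.

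## 1 Introduction

The LQR problem is the standard test case for reinforcement learning with continuous states. Over an infinite horizon its optimal policy is a single gain matrix, and Fazel, Ge, Kakade and Mesbahi [4] proved that gradient descent finds it from any stabilizing gain. Over a finite horizon $T$ there are $T$ gains to learn. Hambly, Xu and Yang [8] proved global linear convergence in this setting, with noisy dynamics. Motivated by optimal liquidation, they also studied projection onto a convex set containing the optimal policy.

Their guarantees deteriorate as the deadline recedes. The step size in [8, Lemma 3.15] carries a factor $(\rho^2-1)/(\rho^{2T}-1)$, where $\rho>1$ bounds the norms of the closed-loop matrices. It also shrinks with the initial cost, which is at least of order $T$ because noise enters at every stage. We ask whether any of this dependence is real.

The second source of dependence is the harder one to remove. Gradient descent lowers the total cost, but it can raise the cost attached to an individual stage. Descent alone therefore allows an excess cost of order $T$, initially spread over the horizon, to collect on a few stages. The curvature there would then be too large for any fixed step size. We prove that this never happens.

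**Our Contributions.** Fix the bounds on the model parameters and on the initial policy, and let $T$ vary.

- Exact gradient descent reaches accuracy $\epsilon$ at every stage in $O(\log(1/\epsilon))$ iterations (Theorem 3.1). The constants are polynomial in the fixed bounds, and the system may be time-varying.
- A zeroth-order version needs $\widetilde O(\epsilon^{-1}\log T)$ trajectories in total (Theorem 4.1).
- With stagewise convex constraints that contain the optimum and admit only uniformly stabilizing policies, projected gradient descent needs $O(T+\log(1/\epsilon))$ iterations (Theorem 5.1). The term $T$ is necessary for every choice of step sizes. With coupled convex constraints the method can stop at a suboptimal policy (Theorem 5.2).

### 1.1 Related Work

**Policy Gradient Methods over a Finite Horizon.** The closest results are those of [8] and of Chen, Hu and Zhao [3]. The latter prove a Kurdyka–Łojasiewicz inequality for a class of finite-horizon problems including the LQR, and obtain complexity bounds polynomial in the horizon. Giegrich, Reisinger and Zhang [7] obtain rates independent of the time mesh on a fixed time interval, using the natural gradient. The receding-horizon method of Zhang and Başar [13] learns the gains one at a time, and so takes $T$ successive phases. For tabular problems see [9]. An $\widetilde O(1/\epsilon)$ sample complexity for an infinite horizon appears in [10]. We know of no earlier global guarantee for plain policy gradient on the noisy finite-horizon LQR that is uniform in $T$.

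**Projected Methods.** Theorem 4.5 of [8] gives sublinear convergence of the gradient mapping, which measures stationarity. Bhandari and Russo [2] give conditions under which stationary points are optimal in a product class containing an optimal policy. Theorem 5.1 is a quantitative form of their backward induction.

**Localized Energy Estimates.** The use of slowly varying weights to localize an energy, with the flux compared to the dissipation, comes from the theory of extended gradient systems; see Gallay and Slijepčević [6]. Here no bound on the iterates that is uniform in $T$ is available beforehand, and the direct flux estimate just fails to produce one. Lemma 3.5 supplies the missing power saving. The cost difference and gradient dominance arguments that we localize are from [4, 8].

**Organization and Notation.** Section 2 sets up the problem. Sections 3, 4 and 5 treat exact, sample-based and projected gradients. Routine proofs are in the Appendix.

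We write $\|\cdot\|$ for the spectral norm, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. With $\Lambda$ as in Assumption 2.1, $a\lesssim b$ means $a\le\Lambda^c b$ for an absolute constant $c$. In the proofs, $O(\cdot)$ has the same meaning.

## 2 Problem Set-up

The state $x_t\in\mathbb R^d$ and control $u_t\in\mathbb R^k$ satisfy
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad u_t=-K_tx_t,\qquad 0\le t<T,$$
where $x_0,w_0,\dots,w_{T-1}$ are independent and the $w_t$ have mean zero. Put $W_0=\mathbb E[x_0x_0^\top]$ and $W_{t+1}=\mathbb E[w_tw_t^\top]$. The stage costs are $c_t=x_t^\top Q_tx_t+u_t^\top R_tu_t$ and $c_T=x_T^\top Q_Tx_T$. The cost of the policy $\mathbf K=(K_0,\dots,K_{T-1})$ is $C(\mathbf K)=\mathbb E\sum_{t=0}^Tc_t$.

Let $L_t=A_t-B_tK_t$ and $\Phi_{j,t}=L_{j-1}\cdots L_t$, with $\Phi_{t,t}=I$. The value matrices and the state covariance matrices solve
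$$P_t=Q_t+K_t^\top R_tK_t+L_t^\top P_{t+1}L_t,\qquad \Sigma_{t+1}=L_t\Sigma_tL_t^\top+W_{t+1},$$
with $P_T=Q_T$ and $\Sigma_0=W_0$. As in [8, Section 3.1], $C(\mathbf K)=\sum_t\operatorname{Tr}(P_tW_t)$ and
$$\nabla_tC(\mathbf K)=2G_t,\qquad G_t=E_t\Sigma_t,\qquad E_t=R_tK_t-B_t^\top P_{t+1}L_t .$$
The Riccati equation gives the optimal policy $\mathbf K^*$, which satisfies $E_t^*=0$ and $P_t^*\preceq P_t$ for every policy [1].

**Assumption 2.1 (Parameters and Initial Policy).** For some $\Lambda\ge2$ and all $t$,
$$d,\ k,\ \|A_t\|,\ \|B_t\|\le\Lambda,\qquad \Lambda^{-1}I\preceq Q_t,R_t,W_t\preceq\Lambda I,\qquad P_t^{\mathbf K^0}\preceq\Lambda I .$$

This assumption is in force throughout. Its last condition is what we mean by a uniformly stabilizing initial policy. For a time-invariant system it holds with $\Lambda$ independent of $T$ whenever $\mathbf K^0$ repeats a fixed stabilizing gain, which is the initialization required in [4].

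We write
$$\Delta_t=K_t-K_t^*,\quad D_t=P_t-P_t^*,\quad H_t=R_t+B_t^\top P_{t+1}^*B_t,$$
$$p_t=\operatorname{Tr}P_t,\quad \sigma_t=\operatorname{Tr}\Sigma_t,\quad X_{j,t}=\Phi_{j,t}\Sigma_t\Phi_{j,t}^\top,$$
and set $E_T=G_T=\Delta_T=0$. The *excess cost of stage $t$* is $\mathcal E_t(\mathbf K)=\operatorname{Tr}(D_tW_t)\ge0$. These quantities sum to $C(\mathbf K)-C(\mathbf K^*)$. Since $C(\mathbf K^*)\ge(T+1)\Lambda^{-2}$, the normalized error $C(\mathbf K)/C(\mathbf K^*)-1$ is at most $\Lambda^2\max_t\mathcal E_t$. Finally, let $\lambda=e^{-1/(2\Lambda^2)}$, so that $(1-\lambda)^{-1}\le4\Lambda^2$.

**Lemma 2.2 (Basic Relations).** Let primes refer to the policy $K_t'=K_t+\delta_t$. Then
$$P_t'-P_t=L_t'^\top(P_{t+1}'-P_{t+1})L_t'+\Xi_t,\tag{2.1}$$
where $\Xi_t=\delta_t^\top E_t+E_t^\top\delta_t+\delta_t^\top(R_t+B_t^\top P_{t+1}B_t)\delta_t$. Every policy satisfies
$$E_t=H_t\Delta_t-B_t^\top D_{t+1}L_t,\tag{2.2}$$
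$$D_t=L_t^\top D_{t+1}L_t+\Delta_t^\top H_t\Delta_t=L_t^{*\top}D_{t+1}L_t+\Delta_t^\top E_t,\tag{2.3}$$
$$D_t\preceq L_t^{*\top}D_{t+1}L_t^*+E_t^\top R_t^{-1}E_t,\tag{2.4}$$
$$\Phi_{j,t}^\top P_j\Phi_{j,t}\preceq\exp\Big(-\sum_{i=t}^{j-1}\frac1{\Lambda\|P_i\|}\Big)P_t,\qquad X_{j,t}\preceq\exp\Big(-\sum_{i=t+1}^{j}\frac1{\Lambda\|\Sigma_i\|}\Big)\Sigma_j,\tag{2.5}$$
$$|E_t|\le\Lambda|G_t|,\qquad |E_t|\lesssim p_t+p_{t+1},\qquad |\Delta_t|^2\le\Lambda^2\mathcal E_t,\qquad \sum_{j\ge t}\Phi_{j,t}^\top\Phi_{j,t}\preceq\Lambda P_t.\tag{2.6}$$
If $P_t\preceq\Lambda I$ for all $t$, as is the case for $\mathbf K^*$, then
$$\|\Phi_{j,t}\|\le\Lambda\lambda^{j-t}.\tag{2.7}$$

The proof is in the Appendix.

## 3 Exact Gradient Methods with Known Parameters

Consider the update
$$K_t^{n+1}=K_t^n-\eta\big(\nabla_tC(\mathbf K^n)+\xi_t^n\big),\qquad 0\le t<T.\tag{3.1}$$
Exact gradient descent is the case $\xi=0$. The error terms are included for use in Section 4.

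**Theorem 3.1 (Convergence Uniformly in the Horizon).** There is an absolute constant $c_*$ such that the following holds for every $T$, with $\ell=\lceil\Lambda^{c_*}\rceil$, $\mu=\Lambda^{-10}$ and any $0<\eta\le\ell^{-5}$.

(i) Exact gradient descent satisfies, for all $n$ and every stage $\tau$,
$$\mathcal E_\tau(\mathbf K^n)\le2(1-2\eta\mu)^n\sum_{t=0}^Te^{-|t-\tau|/(2\ell)}\,\mathcal E_t(\mathbf K^0)\le\ell^2(1-2\eta\mu)^n.\tag{3.2}$$
Hence $\max_t\mathcal E_t(\mathbf K^n)\le\epsilon$ and $\max_t|K_t^n-K_t^*|^2\le\Lambda^2\epsilon$ as soon as $n\ge\frac1{2\eta\mu}\log\frac{\ell^2}\epsilon$.

(ii) If $|\xi_t^n|\le\zeta\le\ell^{-3}/(1+\eta N)$ for all $t$ and all $n<N$, then (3.2) holds for $n\le N$ with $\ell^7\zeta^2$ added to both upper bounds.

The first inequality in (3.2) also shows that learning is local: initial errors far from $\tau$ have exponentially little effect on stage $\tau$, at every iteration.

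We prove the theorem by applying gradient dominance to a weighted cost. In this section $\ell$ is a free integer on which the constants in $\lesssim$ do not depend. Each lemma is asserted for $\ell\ge\Lambda^{c_*}$, and $c_*$ is chosen last. In particular we may assume $\lambda\le e^{-4/\ell}$.

### 3.1 Regularity of the Weighted Cost

A *weight* is a positive sequence $\omega_0,\dots,\omega_T$ with $|\log(\omega_{t+1}/\omega_t)|\le1/\ell$. Define
$$V_\omega(\mathbf K)=\sum_t\omega_t\mathcal E_t(\mathbf K),\qquad \Sigma_j^\omega=\sum_{t\le j}\omega_t\Phi_{j,t}W_t\Phi_{j,t}^\top,\qquad \|Z\|_\omega^2=\sum_t\omega_t|Z_t|^2.$$
Thus $V_\omega$ is the excess cost when each $W_t$ is multiplied by $\omega_t$.

**Lemma 3.2 (Weighted Gradient Dominance).** For every policy and every weight, $\mu V_\omega\le\|G\|_\omega^2$.

*Proof.* Iterating (2.4) and using (2.6) and (2.7) gives $\mathcal E_t\le\Lambda^6\sum_{j\ge t}\lambda^{2(j-t)}|G_j|^2$. Since $\omega_t\le\lambda^{-(j-t)}\omega_j$, we obtain $V_\omega\le4\Lambda^8\|G\|_\omega^2$. ∎

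A *window* is a set of at most $\ell$ consecutive stages. A policy is *regular* if
$$\sum_{t\in J}p_t\le\Lambda^9\ell\quad\text{for every window }J.$$
Regularity allows the cost of a whole window to sit at one stage. It nevertheless forces the closed loop to forget its past in about $\sqrt\ell$ steps.

**Lemma 3.3 (Short Memory).** There is $\theta\in[e^{-1},e^{-4/\ell}]$, depending only on $\Lambda$ and $\ell$, with $(1-\theta)^{-1}\lesssim\sqrt\ell$ and the following property. If $\sum_{t\in J}p_t\le2\Lambda^9\ell$ for every window, then for all $t\le j$, all windows $J$ and all weights,
$$\|\Phi_{j,t}\|^2\lesssim\ell\,\theta^{2(j-t)},\qquad \sum_{t\in J}\sigma_t\lesssim\ell,\qquad X_{j,t}\preceq e\,\theta^{2(j-t)}\Sigma_j,\qquad \|\Sigma_j^\omega\|\lesssim\ell^{3/2}\omega_j.$$

In particular, a regular policy has $|E_t|\lesssim\ell$ and $|G_t|\lesssim\ell^2$.

**Lemma 3.4 (Weighted Smoothness).** Let $\mathbf K$ be regular and $K_t'=K_t+\delta_t$ with $\max_t|\delta_t|\le\ell^{-2}$. Then $P_t'\preceq2P_t$ for all $t$, and for every weight
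$$V_\omega(\mathbf K')\le V_\omega(\mathbf K)+2\sum_j\langle\delta_j,E_j\Sigma_j^\omega\rangle+O(\ell^{9/2})\|\delta\|_\omega^2.$$

Both lemmas are proved in the Appendix.

### 3.2 Analysis of the Cost Flux

The algorithm follows the gradient of $C$, so it need not decrease $V_\omega$. Since $X_{j,t}=\sum_{i\le t}\Phi_{j,i}W_i\Phi_{j,i}^\top$, summation by parts gives $\Sigma_j^\omega=\omega_j\Sigma_j-\sum_{t<j}(\omega_{t+1}-\omega_t)X_{j,t}$. Therefore
$$\sum_j\langle G_j,E_j\Sigma_j^\omega\rangle=\|G\|_\omega^2-\sum_{t<T}(\omega_{t+1}-\omega_t)f_t,\qquad f_t=\sum_{j>t}\langle G_j,E_jX_{j,t}\rangle.\tag{3.3}$$
We call $f_t$ the *flux* at stage $t$.

A direct use of Lemma 3.3 loses a factor $\sqrt\ell$ from the length of the memory and another from $\|\Sigma_j\|^{1/2}$. Together these cancel the slope $1/\ell$ of the weight. We gain a power of $\ell$ at stages where the nearby gains are bounded. Call $t$ *calm* if
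$$\sum_{j\ge t}\lambda^{j-t}|\Delta_j|^2\le\Lambda^{26}.$$

**Lemma 3.5 (Flux Bound).** Let $\mathbf K$ be regular, and let $\omega$ be a weight with $\omega_{t+1}=\omega_t$ whenever $t$ is not calm. Then
$$\sum_{t<T}|\omega_{t+1}-\omega_t|\,|f_t|\lesssim\ell^{-1/16}\|G\|_\omega^2.$$

*Proof.* Define
$$a_t=\sum_{j\ge t}\theta^{j-t}|G_j|^2,\qquad b_t=\sum_{j\ge t}\lambda^{j-t}|G_j|^2,\qquad y_t=\sum_{j\ge t}\lambda^{(j-t)/2}|E_j|,$$
and let $\gamma_j=|E_j\Sigma_j^{1/2}|$. We have $\gamma_j^2=\langle E_j,G_j\rangle$ and $|E_j|\lesssim\min\{|G_j|,\ell\}$, so
$$\gamma_j^2\le|E_j||G_j|\lesssim\min\big\{|G_j|^2,\ \ell^{1/2}|G_j|^{3/2}\big\}.\tag{3.4}$$

*Step 1: a bound at every stage.* By Lemma 3.3,
$$|E_jX_{j,t}|\le|E_jX_{j,t}^{1/2}|\,\|X_{j,t}\|^{1/2}\lesssim\theta^{j-t}\gamma_j(\operatorname{Tr}X_{j,t})^{1/2}.$$
By (2.6), $\sum_{j\ge t}\operatorname{Tr}X_{j,t}\le\Lambda\operatorname{Tr}(P_t\Sigma_t)\lesssim\sigma_t+\operatorname{Tr}(D_t\Sigma_t)$. The Cauchy–Schwarz inequality gives
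$$|f_t|\lesssim\big(\sigma_t+\operatorname{Tr}(D_t\Sigma_t)\big)^{1/2}\Big(\sum_{j>t}\theta^{2(j-t)}\gamma_j^2|G_j|^2\Big)^{1/2}.$$
For nonnegative numbers and $s\ge1$ we have $\sum v_j^s\le(\sum v_j)^s$. Together with (3.4), this bounds the last sum by $O(\min\{a_t^2,\ell^{1/2}a_t^{7/4}\})$. Hence
$$|f_t|\lesssim\sigma_t^{1/2}a_t+\ell^{1/4}\operatorname{Tr}(D_t\Sigma_t)^{1/2}a_t^{7/8}.\tag{3.5}$$

*Step 2: at a calm stage, a large value of $\operatorname{Tr}(D_t\Sigma_t)$ forces a large gradient nearby.* Iterating the second identity in (2.3) gives
$$\operatorname{Tr}(D_t\Sigma_t)=\sum_{j\ge t}\big\langle\Delta_j\Phi_{j,t}^*\Sigma_t^{1/2},\ E_j\Phi_{j,t}\Sigma_t^{1/2}\big\rangle\lesssim\sigma_t^{1/2}\sum_{j\ge t}\lambda^{j-t}|\Delta_j|\gamma_j,$$
where we used (2.7) for $\mathbf K^*$ and $X_{j,t}\preceq\Sigma_j$. Moreover,
$$\sum_{j\ge t}\lambda^{j-t}\gamma_j^2\le y_t\max_{j\ge t}\lambda^{(j-t)/2}|G_j|\le y_tb_t^{1/2}.$$
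For calm $t$, the Cauchy–Schwarz inequality now yields $\operatorname{Tr}(D_t\Sigma_t)\lesssim\sigma_t^{1/2}y_t^{1/2}b_t^{1/4}$. Substituting in (3.5),
$$|f_t|\lesssim\sigma_t^{1/2}a_t+\ell^{1/4}\sigma_t^{1/4}y_t^{1/4}b_t^{1/8}a_t^{7/8}.\tag{3.6}$$

*Step 3: summation over a window.* For a window $J$ with first stage $s$, put $g_J=\sum_{j\ge s}e^{-2(j-s)/\ell}|G_j|^2$. For $t\in J$ and $j\ge t$ we have $\theta^{j-t}\le e^2\theta^{(j-t)/2}e^{-2(j-s)/\ell}$, and likewise for $\lambda$. Thus
$$\max_Ja_t\lesssim g_J,\qquad \sum_Ja_t\lesssim\ell^{1/2}g_J,\qquad \sum_Jb_t\lesssim g_J.$$
Lemma 3.3 gives $\sum_J\sigma_t\lesssim\ell$. Applying (2.6) and regularity to the translates of $J$ gives $\sum_Jy_t\lesssim\ell$.

By Cauchy–Schwarz, the first term of (3.6) sums to $O(\ell^{3/4}g_J)$. In the second term, bound a factor $a_t^{1/2}$ by its maximum and apply Hölder's inequality with exponents $4,4,8,8/3$. The sum is then
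$$\lesssim\ell^{1/4}\cdot\ell^{1/4}\cdot\ell^{1/4}\cdot g_J^{1/8}\,(\ell^{1/2}g_J)^{3/8}\,g_J^{1/2}=\ell^{15/16}g_J.$$

*Step 4: summation over windows.* Partition the stages into windows starting at $s=0,\ell,2\ell,\dots$. On the window starting at $s$ we have $|\omega_{t+1}-\omega_t|\le2e\,\omega_s/\ell$. Also $\omega_s\le e^{(j-s)/\ell}\omega_j$ for $j\ge s$, so $\sum_J\omega_sg_J\le2\|G\|_\omega^2$. The lemma follows. ∎

### 3.3 Convergence Analysis

**Lemma 3.6 (One Step).** Let $\mathbf K$ and $\omega$ be as in Lemma 3.5. Let $K_t'=K_t-\eta(2G_t+\xi_t)$ with $\eta\le\ell^{-5}$ and $|\xi_t|\le1$. Then
$$V_\omega(\mathbf K')\le V_\omega(\mathbf K)-2\eta\|G\|_\omega^2+\eta\ell^4\|\xi\|_\omega^2.$$

*Proof.* Each gain moves by $O(\ell^{-3})$, so Lemma 3.4 applies. By (3.3) and Lemma 3.5, the part of its linear term coming from $G$ is at most $-4\eta(1-O(\ell^{-1/16}))\|G\|_\omega^2$. Since $|E_j\Sigma_j^\omega|\lesssim\ell^{3/2}\omega_j|G_j|$, the part coming from $\xi$ is at most $\eta\|G\|_\omega^2+O(\ell^3)\eta\|\xi\|_\omega^2$. The quadratic term is $O(\ell^{-1/2})\eta(\|G\|_\omega^2+\|\xi\|_\omega^2)$. Adding the three bounds proves the claim for large $\ell$. ∎

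It remains to show that the iterates stay regular and that many stages stay calm throughout the run. We prove these two facts together, choosing the weight after looking at the iterates.

*Proof of Theorem 3.1.* It suffices to prove (ii) for $\zeta>0$, since (i) follows on letting $\zeta\downarrow0$. Put $z=\ell^3\zeta$, so that $z\le1$ and $\eta Nz\le1$. Let $M_j^n=\max_{i\le n}|K_j^i-K_j^*|$. We show by induction on $n\le N$ that
$$\mathbf K^0,\dots,\mathbf K^n\text{ are regular, and }\sum_{j\in J}(M_j^n)^2\le\Lambda^{21}\ell\text{ for every window }J.\tag{3.7}$$
For $n=0$ this follows from $p_t\le\Lambda^2$, $\mathcal E_t\le\Lambda^3$ and (2.6). Assume (3.7) for some $n<N$.

*Choice of the weight.* Let
$$\mathcal G=\Big\{t:\sum_{j\ge t}\lambda^{j-t}(M_j^n)^2\le\Lambda^{26}\Big\}.$$
Its elements are calm for each of $\mathbf K^0,\dots,\mathbf K^n$. The sums in this definition, added over the stages $t$ of a window, total at most $4\Lambda^{23}\ell\le\Lambda^{26}\ell/2$. So at most $\ell/2$ stages of any window lie outside $\mathcal G$.

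Fix a stage $\tau$ and set
$$\omega_t=\exp\Big(-\frac1\ell\,\#\{i\in\mathcal G:\min(t,\tau)\le i<\max(t,\tau)\}\Big).$$
This weight changes only on $\mathcal G$, and
$$e^{-|t-\tau|/\ell}\le\omega_t\le e^{-\lfloor|t-\tau|/\ell\rfloor/2}\le2e^{-|t-\tau|/(2\ell)},\qquad \sum_t\omega_t\le6\ell.\tag{3.8}$$
Write $V_i=V_\omega(\mathbf K^i)$ and $g_i=\|G(\mathbf K^i)\|_\omega^2$. Then $V_0\le6\Lambda^3\ell$ and $\ell^4\|\xi^i\|_\omega^2\le z^2$. Lemmas 3.6 and 3.2 give
$$V_{i+1}\le V_i-2\eta g_i+\eta z^2,\qquad \mu V_i\le g_i,\qquad 0\le i\le n.\tag{3.9}$$

*Regularity of the next iterate.* By (3.9), $V_{n+1}\le V_0+1\le7\Lambda^3\ell$. On a window $J$ containing $\tau$ we have $\omega_t\ge e^{-1}$, so
$$\sum_{t\in J}p_t(\mathbf K^{n+1})\le\Lambda^2\ell+e\Lambda V_{n+1}\le\Lambda^9\ell.$$

*Displacement of the gains.* We use the Łojasiewicz path-length argument. Put $\widetilde V_i=V_i+z^2/\mu$. Then $z^2\le\mu\widetilde V_i\le g_i+z^2$, and (3.9) gives $2\eta(g_i+z^2)\le\widetilde V_i-\widetilde V_{i+1}+3\eta z^2$. Consequently
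$$2\eta\sqrt{g_i+z^2}\le\frac{\widetilde V_i-\widetilde V_{i+1}+3\eta z^2}{(\mu\widetilde V_i)^{1/2}}\le\frac2{\sqrt\mu}\Big(\widetilde V_i^{1/2}-\widetilde V_{i+1}^{1/2}\Big)+3\eta z.$$
We also have $\|\mathbf K^{i+1}-\mathbf K^i\|_\omega\le2\eta\sqrt{g_i}+\eta z$ and $\widetilde V_0\le7\Lambda^3\ell$. By Minkowski's inequality and (2.6),
$$\begin{aligned}\|M^{n+1}\|_\omega&\le\|\mathbf K^0-\mathbf K^*\|_\omega+\sum_{i\le n}\|\mathbf K^{i+1}-\mathbf K^i\|_\omega\\&\le\Lambda V_0^{1/2}+2\Lambda^5\widetilde V_0^{1/2}+4\le3\Lambda^5(7\Lambda^3\ell)^{1/2}.\end{aligned}$$
Hence $\sum_{j\in J}(M_j^{n+1})^2\le63e\Lambda^{13}\ell\le\Lambda^{21}\ell$. As $\tau$ was arbitrary, (3.7) holds for $n+1$.

*Conclusion.* Since $\omega_\tau=1$, (3.9) yields
$$\mathcal E_\tau(\mathbf K^{n+1})\le V_{n+1}\le(1-2\eta\mu)^{n+1}V_0+\frac{z^2}{2\mu}.$$
The stated bounds follow from (3.8), $\mathcal E_t(\mathbf K^0)\le\Lambda^3$ and $z^2/(2\mu)\le\ell^7\zeta^2$. ∎

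## 4 Sample-based Policy Gradient Method with Unknown Parameters

From now on $\ell=\lceil\Lambda^{c_*}\rceil$ is fixed, so $\ell\lesssim1$ and $(1-\theta)^{-1}\lesssim1$. The learner knows $\Lambda$ and $\mathbf K^0$. It can run any linear policy and observes the stage costs $c_0,\dots,c_T$, but need not observe the states.

The algorithm of [8] perturbs one gain per trajectory. Short memory lets us perturb many well-separated gains at once. We combine the one-point estimator of [5], a truncation based on exponential decay as in [12], and the median of means [11].

**Algorithm 1 (Gradient Estimation at All Stages).** The inputs are a policy $\mathbf K$, a spacing $h$, a radius $r$ and integers $m,q$.

1. For each $a\in\{0,\dots,h-1\}$, repeat the following $mq$ times independently. For $t\equiv a\pmod h$, draw independent matrices $U_t$ uniformly from $\{|U|=r\}$, and set the other $U_t$ to zero. Run one trajectory of $\mathbf K+\mathbf U$, and for each $t\equiv a$ record
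$$Y_t=\frac{kd}{r^2}\,U_t\sum_{j=t}^{\min(t+h-1,T)}c_j.$$
2. For each $t$, average the copies of $Y_t$ in $q$ batches of size $m$. Return the entrywise median of these averages.

**Theorem 4.1.** Suppose also that $\mathbb E|x_0|^4,\mathbb E|w_t|^4\le\Lambda^4$, and let $\epsilon,\beta\in(0,1/2)$. For suitable $\eta,N,h,r,m,q$, gradient descent with the estimates of Algorithm 1 achieves $\max_t\mathcal E_t(\mathbf K^N)\le\epsilon$ with probability at least $1-\beta$. The total number of trajectories is
$$Nhmq\lesssim\frac1\epsilon\,\log^5\Big(\frac1\epsilon\Big)\log\frac T\beta.$$

*Proof.* Take
$$\eta=\ell^{-5},\quad r=\ell^{-2},\quad N=\Big\lceil\frac{\log(2\ell^2/\epsilon)}{2\eta\mu}\Big\rceil,\quad \zeta=\min\Big\{\sqrt{\frac{\epsilon}{2\ell^7}},\ \frac{\ell^{-3}}{1+\eta N}\Big\}.$$
Then $N\lesssim\log(1/\epsilon)$ and $\zeta^{-2}\lesssim1/\epsilon$. By Theorem 3.1(ii), it suffices that all gradient errors be at most $\zeta$. As long as this has been the case, the current policy $\mathbf K$ is regular by (3.7). Lemmas 3.4 and 3.3 then show that $\mathbf K$ and every $\mathbf K+\mathbf U$ have $\|\Phi_{j,t}\|\lesssim\theta^{j-t}$. Their gains, value matrices and covariances are $O(1)$.

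*Bias.* Let $\widetilde P=P_{t+1}-\Phi_{t+h,t+1}^\top P_{t+h}\Phi_{t+h,t+1}$, omitting the second term if $t+h>T$. Given $\mathbf U$, the expected sum of costs in $Y_t$ is a constant plus
$$\operatorname{Tr}\Big(\Sigma_t^{\mathbf K+\mathbf U}\big[Q_t+(K_t+U_t)^\top R_t(K_t+U_t)+(L_t-B_tU_t)^\top\widetilde P(L_t-B_tU_t)\big]\Big).$$
The matrix $\Sigma_t^{\mathbf K+\mathbf U}$ is independent of $U_t$. By symmetry, only the term linear in $U_t$ contributes to $\mathbb EY_t$, so
$$\mathbb EY_t=2(R_tK_t-B_t^\top\widetilde PL_t)\,\mathbb E\Sigma_t^{\mathbf K+\mathbf U}.$$
We have $\|\widetilde P-P_{t+1}\|\lesssim\theta^h$. None of the $h-1$ gains before $t$ is perturbed, so also $\|\Sigma_t^{\mathbf K+\mathbf U}-\Sigma_t\|\lesssim\theta^h$. The bias is therefore at most $\zeta/2$ for some $h\lesssim\log(1/\epsilon)$.

*Fluctuations.* Minkowski's inequality gives $\mathbb E[|x_j|^4\mid\mathbf U]\lesssim1$, and hence $\mathbb E|Y_t|^2\lesssim h^2$. By Chebyshev's inequality, there is $m\lesssim h^2\zeta^{-2}$ for which each entry of a batch average lies within $\zeta/(2\sqrt{kd})$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to do so with probability at most $e^{-q/8}$. Take $q=\lceil8\log(kdTN/\beta)\rceil$ and apply a union bound over entries, stages and iterations. ∎

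## 5 Projected Policy Gradient Method

As in [8], let $\mathcal S$ be a closed convex set containing $\mathbf K^0$ and $\mathbf K^*$. We consider the Euclidean projection with exact gradients,
$$\mathbf K^{n+1}=\Pi_{\mathcal S}\big(\mathbf K^n-\eta\nabla C(\mathbf K^n)\big).\tag{5.1}$$

**Theorem 5.1 (Stagewise Constraints).** Let $\mathcal S=\mathcal S_0\times\dots\times\mathcal S_{T-1}$, and suppose $P_t^{\mathbf K}\preceq\Lambda I$ for all $t$ and all $\mathbf K\in\mathcal S$. There is an absolute constant $c$ such that, for $\eta\le\Lambda^{-c}$,
$$\max_t|K_t^n-K_t^*|\le\Lambda^{cT}(1-\eta\Lambda^{-2})^n.$$
With $\eta=\Lambda^{-c}$, accuracy $\epsilon$ is therefore reached in $\lesssim T+\log(1/\epsilon)$ iterations. If the bound on $P_t^{\mathbf K}$ is assumed only at $\mathbf K^0$, the same conclusions hold with $\Lambda'=(T+1)\Lambda^4$ in place of $\Lambda$.

*Proof.* By (2.6) and (2.7), the quantities $\|L_t\|$, $\|\Sigma_t\|$ and $|\Delta_t|$ are $O(1)$ along the iterates. The first identity in (2.3) then gives $|D_{t+1}|\lesssim\sum_{j>t}|\Delta_j|$. The map $Z\mapsto2H_tZ\Sigma_t$ is self-adjoint, with eigenvalues between $2\Lambda^{-2}$ and $O(1)$. The projection onto $\mathcal S_t$ is nonexpansive and fixes $K_t^*$. So (2.2) yields, for some $b\lesssim1$,
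$$|\Delta_t^{n+1}|\le(1-2\eta\Lambda^{-2})|\Delta_t^n|+\eta b\sum_{j>t}|\Delta_j^n|.$$
With $\kappa=1+b\Lambda^2$, it follows that $\max_t\kappa^t|\Delta_t^n|$ contracts by the factor $1-\eta\Lambda^{-2}$ at each step. This proves the first claim.

That argument used the bound on $P_t$ only along the iterates. Any policy with $C(\mathbf K)\le C(\mathbf K^0)\le(T+1)\Lambda^3$ has $P_t\preceq\Lambda'I$. The projected step $\delta$ from such a policy in $\mathcal S$ satisfies $|\delta_t|\le\eta|\nabla_tC|$ and $\langle\delta_t,\nabla_tC\rangle\le-|\delta_t|^2/\eta$. Lemma 3.4, applied with $\Lambda'$ and $\omega\equiv1$, shows that the cost does not increase when $\eta\le(\Lambda')^{-c}$. By induction every iterate has $P_t\preceq\Lambda'I$, which proves the last claim. ∎

The next example shows that neither the term $T$ nor the product structure can be dropped. Take $d=k=2$, $Q_t=R_t=W_t=I$, and
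$$B_t=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad A_t=8B_t,\qquad K(\alpha)=\begin{pmatrix}4+\alpha&0\\0&2\alpha\end{pmatrix}.$$
Let $\mathcal S_0=\{K(\alpha):0\le\alpha\le3\}$, and start from $K_t^0=K(3)$ for all $t$.

**Theorem 5.2 (Lower Bounds).** In this example $\mathbf K^*\in\mathcal S_0^T$, and every policy in $\mathcal S_0^T$ satisfies Assumption 2.1 with $\Lambda=642$. The following statements hold for every sequence of positive step sizes in (5.1).

(i) If $\mathcal S=\mathcal S_0^T$, then $K_0^n=K_0^0$ for all $n<T$, and $C(\mathbf K^n)\ge2C(\mathbf K^*)$ for all $n\le T/3$.

(ii) If $\mathcal S=\{\mathbf K:K_0=\dots=K_{T-1}\in\mathcal S_0\}$ and $T\ge5$, then $\mathbf K^*\in\mathcal S$, but $\mathbf K^0$ is a strict local minimum of $C$ on $\mathcal S$ and $\mathbf K^n=\mathbf K^0$ for all $n$.

*Proof.* The Riccati equation gives $K_t^*=K(0)$, $H_t=\operatorname{diag}(2,1)$ and $P_t^*=\operatorname{diag}(33,1)$ for $t<T$. Hence $C(\mathbf K^*)=34T+2$.

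If $K_t=K(\alpha_t)$, then $L_t=(4-\alpha_t)B_t$. The matrix $P_t$ is diagonal, with second entry at most $37$ and first entry at most $1+49+16\cdot37=642$. Also $\Sigma_t=\operatorname{diag}(1,1+(4-\alpha_{t-1})^2)$ for $t\ge1$. By (2.3),
$$C(\mathbf K)-C(\mathbf K^*)=6\sum_{t=0}^{T-1}\alpha_t^2+4\sum_{t=1}^{T-1}\alpha_t^2(4-\alpha_{t-1})^2.\tag{5.2}$$

In case (i), a step replaces $\alpha_t$ by $\alpha_t-\frac\eta5\,\partial C/\partial\alpha_t$, clipped to $[0,3]$. Suppose $t\le T-2$ and $\alpha_0=\dots=\alpha_{t+1}=3$. The derivative is then $-12$, or $-36$ if $t=0$, so $\alpha_t$ stays at $3$. By induction, $\alpha_t^n=3$ for $t\le T-1-n$. For $n\le T/3$ the excess cost is at least $54(T-n)\ge36T\ge C(\mathbf K^*)$.

In case (ii), all the $\alpha_t$ equal a common $\alpha$. The derivative of (5.2) at the endpoint $\alpha=3$ is $48-12T<0$, which proves both assertions. ∎

### 5.1 Discussion

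**Remark 5.3 (Comparison with [8]).** In Theorem 5.2 the constraints are correct information about $\mathbf K^*$, yet ignoring them gives convergence in a number of iterations independent of $T$. Part (ii) shows that the stationarity conclusion of [8, Theorem 4.5] cannot be improved to global optimality for general convex sets.

**Remark 5.4 (Scope).** Theorem 3.1 applies to an arbitrary initial policy after enlarging $\Lambda$, because $\|P_t\|\le\Lambda C(\mathbf K^0)$. Independence of $T$ comes from the uniform bound on $P_t^{\mathbf K^0}$. The exponents of $\Lambda$ in our proofs are large, and we have not optimized them. Theorem 4.1 uses the individual stage costs, whereas [8] uses only their sum. Our assumptions exclude singular noise, and so do not cover the liquidation model of [8].

## Appendix: Proofs of Technical Results

**Proof of Lemma 2.2.** Expanding the squares gives
$$Q_t+K_t'^\top R_tK_t'+L_t'^\top P_{t+1}L_t'=P_t+\Xi_t,\tag{A.1}$$
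which implies (2.1). Subtracting $E_t^*=0$ from $E_t$ and using $L_t=L_t^*-B_t\Delta_t$ gives (2.2).

The first identity in (2.3) is (2.1) for the change from $\mathbf K^*$ to $\mathbf K$. The second follows on substituting $H_t\Delta_t=E_t+B_t^\top D_{t+1}L_t$. Completing the square shows $\Xi_t\succeq-E_t^\top R_t^{-1}E_t$, so (2.1) for the change from $\mathbf K$ to $\mathbf K^*$ gives (2.4).

For (2.5), iterate the inequalities
$$L_t^\top P_{t+1}L_t\preceq P_t-Q_t\preceq\Big(1-\frac1{\Lambda\|P_t\|}\Big)P_t,$$
$$L_t\Sigma_tL_t^\top=\Sigma_{t+1}-W_{t+1}\preceq\Big(1-\frac1{\Lambda\|\Sigma_{t+1}\|}\Big)\Sigma_{t+1}.$$
Since $P_j\succeq\Lambda^{-1}I$, the first part of (2.5) implies (2.7).

In (2.6), the first bound follows from $\Sigma_t\succeq\Lambda^{-1}I$. The second follows from $|R_tK_t|^2\le\Lambda p_t$, $|P_{t+1}L_t|^2\le p_{t+1}p_t$ and $p_t\ge\Lambda^{-1}$. The third follows from $D_t\succeq\Delta_t^\top R_t\Delta_t$, and the fourth from $P_t\succeq\sum_{j\ge t}\Phi_{j,t}^\top Q_j\Phi_{j,t}$. ∎

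**Proof of Lemma 3.3.** Suppose that positive numbers $v_i$ sum to at most $b\ell$ on every window, where $b\ge1$. On $r$ consecutive stages they sum to at most $b(\ell+r)$. If $r\ge\sqrt\ell$, the Cauchy–Schwarz inequality gives
$$\sum\frac1{v_i}\ge\frac{r^2}{b(\ell+r)}\ge\frac r{2b\sqrt\ell}.$$
Set $\theta_b=\exp(-1/(4\Lambda b\sqrt\ell))$. Then for every $r\ge0$,
$$\exp\Big(-\sum\frac1{\Lambda v_i}\Big)\le e\,\theta_b^{2r},\tag{A.2}$$
since the right side is at least $1$ when $r<\sqrt\ell$. If $b\lesssim1$ and $\ell$ is large, then $\theta_b\in[e^{-1},e^{-4/\ell}]$ and $(1-\theta_b)^{-1}\lesssim\sqrt\ell$.

Take $v_i=p_i$ and $b=2\Lambda^9$. By (2.5), $\Phi_{j,t}^\top P_j\Phi_{j,t}\preceq e\,\theta_b^{2(j-t)}P_t$, which gives the bound on $\|\Phi_{j,t}\|$.

Let $J$ be a window with first stage $s$. We have $\sigma_j\le\Lambda\sum_{t\le j}|\Phi_{j,t}|^2$. For $t\in J$, (2.6) gives $\sum_{j\ge t}|\Phi_{j,t}|^2\le\Lambda p_t$. For $t<s$ it gives
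$$\sum_{j\ge s}|\Phi_{j,t}|^2\le\Lambda\operatorname{Tr}(\Phi_{s,t}^\top P_s\Phi_{s,t})\le e\Lambda\theta_b^{2(s-t)}p_t.$$
Summing over $t$ one window at a time and using $\theta_b^\ell\le e^{-4}$, we obtain $\sum_J\sigma_j\le b'\ell$ for some $b'$ with $b\le b'\lesssim1$.

Now take $\theta=\theta_{b'}$. Applying (A.2) to $v_i=\sigma_i$ and using (2.5) gives the bound on $X_{j,t}$. Finally $\omega_t\le\theta^{-(j-t)}\omega_j$, so
$$\|\Sigma_j^\omega\|\lesssim\ell\sum_{t\le j}\omega_t\theta^{2(j-t)}\lesssim\ell^{3/2}\omega_j.\qquad∎$$

**Proof of Lemma 3.4.** We have $\|\Xi_t\|\lesssim\ell^{-1}$, so $2\Xi_t\preceq Q_t$ for large $\ell$. If $P_{t+1}'\preceq2P_{t+1}$, then (A.1) gives
$$P_t'\preceq2(P_t+\Xi_t)-Q_t\preceq2P_t.$$
Backward induction proves the first claim, and so Lemma 3.3 applies to both policies.

Iterating (2.1) gives $V_\omega(\mathbf K')-V_\omega(\mathbf K)=\sum_j\operatorname{Tr}(\Xi_j\Sigma_j'^{\,\omega})$. The part of $\Xi_j$ quadratic in $\delta_j$ contributes $O(\ell^{5/2})\|\delta\|_\omega^2$. The rest contributes $2\sum_j\langle\delta_j,E_j\Sigma_j'^{\,\omega}\rangle$, and it remains to replace $\Sigma_j'^{\,\omega}$ by $\Sigma_j^\omega$. The covariance recursions give
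$$\Sigma_j'^{\,\omega}-\Sigma_j^\omega=\sum_{i<j}\Phi_{j,i+1}'\big(L_i'\Sigma_i^\omega L_i'^\top-L_i\Sigma_i^\omega L_i^\top\big)\Phi_{j,i+1}'^\top.$$
By Lemma 3.3, $\|L_i\|,\|L_i'\|\lesssim\sqrt\ell$, and this difference has norm $O(\ell^3)\sum_{i<j}\theta^{2(j-i)}\omega_i|\delta_i|$. Since $|E_j|\lesssim\ell$, the replacement costs at most
$$O(\ell^4)\sum_{i<j}\theta^{j-i}\sqrt{\omega_i\omega_j}\,|\delta_i||\delta_j|\lesssim\ell^{9/2}\|\delta\|_\omega^2.\qquad∎$$
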